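\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\Proof}{\noindent {\bf Proof: }\ }
\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Consistency and rates of MLE for overfitted uniform mixtures
when the scale parameters may fall below $1/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximum likelihood estimator for a mixture of $M$ uniform
distributions whose scale parameters are at least $c_n$, where $n$ is the
sample size. The true density may need only $M_0\le M$ components.
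If $e^{-\kappa n}\le c_n\le n^{-\gamma}$ with $\gamma>1$ and $\kappa$ small,
we prove that the surplus components receive weight $O(1/n)$, and that the
others approach a minimal representation of the true density almost surely,
with errors $O_P(1/n)$ in location and scale and $O_P(n^{-1/2})$ in weight.
The exponent $1$ is sharp for every true density and every $M>M_0$.
If $c_n\to0$ and $c_n\ge n^{-\gamma}$ with $\gamma<1$, the estimator cuts true
components apart, and its mixing distribution stays away, in probability, from
all minimal representations.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that $x_1,\ldots,x_n$ are drawn from the uniform distribution on
$[0,1)$ and that we fit the model
$$
 \alpha f(x;a_1,b_1)+(1-\alpha)f(x;a_2,b_2),
$$
where $f(x;a,b)$ is the uniform density on $[a-b,a+b)$. The likelihood is
unbounded, so we require $b_1,b_2\ge c_n$, where $c_n\to0$. One component would
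have been enough, and the maximum likelihood estimator (MLE) has two quite
different uses for the other. It can cut $[0,1)$ in two and leave out the largest
gap between the observations. This raises the log likelihood by about $\log n$.
It can also keep $[0,1)$ whole and put a narrow peak on a few observations. The
two closest observations are about $n^{-2}$ apart, and a peak on them gains about
$2\log n$, provided that $c_n$ allows it. Both fitted densities are close to the
truth in $L^1$. However, the first fit reports two subpopulations which do not exist.

Tanaka and Takemura (2005) proved that the MLE for $M$ uniform components is
strongly consistent if $c_n=c_0\exp(-n^d)$, $0<d<1$. They assumed that the true
density has no representation with fewer than $M$ components. This excludes the
example above, and they remarked that the assumption may be hard to relax. The
extensions to location-scale families by Tanaka and Takemura (2006) and to
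penalized likelihood by Tanaka (2009) keep the assumption. None of these three
theorems gives a rate. For normal mixtures, Chen, Tan and Zhang (2008) proved
consistency of a penalized MLE when only an upper bound on the number of components
is known. Rates in overfitted mixtures were studied by Chen (1995) and Heinrich and
Kahn (2018), and Rousseau and Mengersen (2011) showed that suitable priors empty
the surplus components. These works use smoothness and identifiability
properties which uniform mixtures do not have.

We remove the assumption on the number of components from the theorem of Tanaka
and Takemura (2005), and we strengthen its conclusion. If $c_n$ lies between
$e^{-\kappa n}$ and $n^{-\gamma}$, $\gamma>1$, then the MLE turns all its surplus
components into peaks of negligible weight, although no penalty is imposed. The
remaining components estimate a minimal representation at the rates $1/n$ and
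$n^{-1/2}$. We also prove that this fails whenever the model is overfitted and
$c_n\ge n^{-\gamma}$, $\gamma<1$. Thus a bound $c_n$ can be too large as well as
too small, even when it tends to zero.

Section \ref{sec:prelim} describes the representations of a uniform mixture and
lists the results which we quote. Section \ref{sec:main} contains the two
theorems, and Section \ref{sec:discussion} comments on their scope. The theorems
are proved in Appendix \ref{sec:proof}.

\section{Preliminaries on representations of uniform mixtures and consistency}
\label{sec:prelim}

Let $\Theta$ be the set of $\theta=(\alpha_m,a_m,b_m)_{m=1}^M$ with
$\alpha_m\ge0$, $\sum_m\alpha_m=1$, $a_m\in\mathbb R$ and $b_m>0$. The density and
the mixing distribution of $\theta$ are
$$
 f(x;\theta)=\sum_m\alpha_m f(x;a_m,b_m),\qquad
 Q(\theta)=\sum_m\alpha_m\delta_{(a_m,b_m)} .
$$
The observations are independent, with a density $f_0$ of this form and
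distribution $P_0$. Put $T_0=\{\theta\in\Theta\mid f(\cdot;\theta)=f_0\}$.
The \emph{order} $M_0\le M$ of $f_0$ is the least number of uniform components which
represent it. A representation with $M_0$ components is called \emph{minimal}.
We write $T_*\subset\mathbb R^{3M_0}$ for the set of minimal representations.

\begin{definition}
\label{def:cons}
An estimator $\hat\theta_n$ is strongly consistent if
$\dist(\hat\theta_n,T_0)\to0$ almost surely. It is strongly (weakly) consistent
for a minimal representation if
$$
 \pi_n\equiv\inf_{\theta^*\in T_*}\pi\bigl(Q(\hat\theta_n),Q(\theta^*)\bigr)\to0
$$
almost surely (in probability), where $\pi$ is the Prokhorov distance.
\end{definition}

The first notion goes back to Redner (1981) and is the one used by Tanaka and
Takemura. It does not distinguish the two fits of Section \ref{sec:intro}. The
second notion does.

We shall describe representations by graphs. Treating an interval as an arc
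between two jumps is a known device in combinatorial optimization; see Karloff,
Korn, Makarychev and Rabani (2011, Section 6.1). Let $Z=\{z_1<\cdots<z_J\}$ be the
set of discontinuities of $f_0$, and let $d(z)$ be the jump of $f_0$ at $z$.

\begin{definition}
A network consists of a finite linearly ordered set of vertices, containing $Z$
in its natural order, and finitely many edges $e$. Each edge is directed from a
smaller to a larger vertex and has a height $h_e>0$. Parallel edges are allowed.
A vertex $v\notin Z$ is called free. It must meet an edge, and we put $d(v)=0$.
The net flow at $v$ of a set of edges is the total height of those leaving $v$
minus the total height of those entering $v$. We require that the net flow at
$v$ of all the edges is $d(v)$, for every vertex $v$.
\end{definition}

If the free vertices are placed on the real line in the given order, then
$\sum_{e=(v,v')}h_e1_{[v,v')}$ has the same jumps as $f_0$ and hence equals $f_0$.
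Conversely, each representation of $f_0$ with positive weights gives a network,
with heights $\alpha_m/(2b_m)$.

\begin{lem}
\label{lem:network}
A network with $p$ free vertices has at least $M_0+p$ edges. Call it tight if it
has exactly $M_0+p$ edges. A tight network has the following properties.
\begin{itemize}
\item[\rm(a)] The net flow at $v$ of a nonempty proper subset of the edges meeting
 $v$ is neither $0$ nor $d(v)$.
\item[\rm(b)] The underlying undirected graph is a forest.
\end{itemize}
\end{lem}

\Proof
Suppose that a nonempty set $F$ of edges meeting $v$ has net flow $0$ at $v$.
Choose edges $(v',v)$ and $(v,v'')$ in $F$, subtract the smaller height from both,
and add an edge $(v',v'')$ of that height. Repeat until $F$ is exhausted. Each step
removes an edge of $F$, and the last step removes two. Thus $F$ is replaced by at
most $|F|-1$ edges, and every vertex other than $v$ keeps its total inflow and its
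total outflow. Removing the free vertices one by one in this way proves the first
assertion.

If $F$ is a proper subset of the edges meeting $v$, the same operation lowers the
number of edges and loses no vertex. This is impossible in a tight network. If $F$
has net flow $d(v)$, we apply this argument to its complement. This proves (a).

Suppose that there is an undirected cycle, and choose a direction around it.
Some of its edges point forward and some backward. Add the least height of a
backward edge to all forward edges and subtract it from all backward edges. The net
flows do not change, and $q\ge1$ edges disappear. They form paths in the cycle, so at
most $q-1$ vertices lose all their edges. The new network has $M_0+p-q$ edges and at
least $p-q+1$ free vertices, a contradiction.
\qed

\medskip
On a forest the heights are linear functions of the net flows, as is seen by
removing leaves one at a time. Hence there are only finitely many tight networks
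with at most $M$ edges, up to renaming of the free vertices. The minimal
representations are the tight networks without free vertices. In particular $T_*$
is finite, and the endpoints in a minimal representation belong to $Z$.

Besides the inequalities of Bernstein, Chernoff and Doob, we use the following
results.

\begin{thm}
\label{thm:quoted}
Let $(R_0,\ldots,R_q)$ be multinomial with $n$ trials and positive probabilities
$p_0,\ldots,p_q$.
\begin{itemize}
\item[\rm(a)] {\rm(Agrawal (2020))} For $0<\lambda<1$,
 $E\exp\{\lambda\sum_jR_j\log(R_j/(np_j))\}\le(1-\lambda)^{-q}$.
\item[\rm(b)] {\rm(Mallows (1968))} For all real $y_j$,
 $\prob(R_j\le y_j\ \forall j)\le\prod_j\prob(R_j\le y_j)$.
\item[\rm(c)] {\rm(Barbour and Hall (1984))} The total variation distance between
 the law of $R_1$ and the Poisson law with mean $np_1$ is at most $p_1$.
\end{itemize}
\end{thm}

Finally, let $F_n$ and $F_0$ be the empirical and the true distribution functions,
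and put $\zeta_n=n\sup_x|F_n(x)-F_0(x)|^2$. Then $\zeta_n=O_P(1)$ by Kolmogorov's
theorem, and $\zeta_n=O(\log\log n)$ almost surely (Chung (1949)).

\section{Main results}
\label{sec:main}

Let $c_n>0$ tend to zero, and put
$\Theta_n=\{\theta\in\Theta\mid b_m\ge c_n,\ m=1,\ldots,M\}$.
With half-open intervals the supremum of the likelihood need not be attained.
By an MLE we therefore mean any measurable $\hat\theta_n\in\Theta_n$ such that
\begin{equation}
\label{eq:mle}
 \sum_{i=1}^n\log f(x_i;\hat\theta_n)\ \ge\
 \sup_{\theta\in\Theta_n}\sum_{i=1}^n\log f(x_i;\theta)-1 .
\end{equation}
An exact maximizer for closed intervals satisfies (\ref{eq:mle}) after an
arbitrarily small increase of its scales, so our results also apply to it.

Label the fitted components so that $\hat b_1\ge\cdots\ge\hat b_M$, and put
\begin{align*}
 \Delta_n={}&\min_{\theta^*\in T_*}\sum_{m=1}^{M_0}
 \bigl\{|\hat a_m-a_m^*|+|\hat b_m-b_m^*|+(\hat\alpha_m-\alpha_m^*)^2\bigr\}
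 +\sum_{m=M_0+1}^M(\hat\alpha_m+\hat b_m).
\end{align*}

\begin{thm}
\label{thm:main}
Let $f_0$ have order $M_0\le M$. There is a constant $\kappa=\kappa(f_0,M)>0$ with
the following property. Suppose that $c_n\ge e^{-\kappa n}$ for large $n$. If
$M>M_0$, suppose also that $c_n\le n^{-\gamma}$ for large $n$, with some
$\gamma>1$. Then every MLE satisfies
$$
 \Delta_n=O\Bigl(\frac{\log\log n}{n}\Bigr)\quad\text{almost surely},
 \qquad \Delta_n=O_P\Bigl(\frac1n\Bigr).
$$
Almost surely, the last $M-M_0$ components have weights $O(1/n)$ and cover a
bounded number of observations. In particular the MLE is strongly consistent in
both senses of Definition \ref{def:cons}.
\end{thm}

The last sentence holds because $\dist(\hat\theta_n,T_0)$ and $\pi_n$ are
$O(\sqrt{\Delta_n})$ as $\Delta_n\to0$. For $M=M_0$ and $c_n=c_0\exp(-n^d)$, that
sentence is Theorem 3.1 of Tanaka and Takemura (2005). The true components may
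overlap or share endpoints, and the minimal representation need not be unique. When
it is unique, the weights are estimated as well as if the true components were known.

\begin{cor}
\label{cor:normal}
In Theorem \ref{thm:main}, suppose that the minimal representation
$f_0=\sum_{m\le M_0}\alpha_m^*f_m^*$ is unique up to labels, and that
(\ref{eq:mle}) holds with a sequence tending to $0$ in place of $1$. After the
labels are matched, $\sqrt n(\hat\alpha_m-\alpha_m^*)_{m\le M_0}$ converges in
distribution to $N(0,\Sigma^{-1}-\alpha^*\alpha^{*\top})$, where
$\Sigma_{mm'}=\int_{\{f_0>0\}} f_m^*f_{m'}^*/f_0$.
\end{cor}

The second theorem shows that the exponent $1$ cannot be lowered, whatever the true
density is.

\begin{thm}
\label{thm:converse}
Let $f_0$ have order $M_0<M$. Suppose that $c_n\to0$ and that $c_n\ge n^{-\gamma}$
for large $n$, with some $\gamma<1$. Then every MLE has the following properties.
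\begin{itemize}
\item[\rm(a)] Almost surely $\dist(\hat\theta_n,T_0)\to0$, and for each
 $\epsilon>0$ all $M$ weights and all $M$ scales exceed $n^{-\epsilon}$ for large $n$.
\item[\rm(b)] $\lim_{\delta\downarrow0}\limsup_{n\to\infty}\prob(\pi_n<\delta)=0$.
 Thus the MLE is not even weakly consistent for a minimal representation.
\end{itemize}
\end{thm}

For example, let $c_n=n^{-\gamma}$, and count the fitted components of weight at least
$n^{-1/2}$. Almost surely this count is eventually $M_0$ if $\gamma>1$, and eventually
$M$ if $0<\gamma<1$.

\section{Some discussions}
\label{sec:discussion}

Both theorems come from the comparison made in Section \ref{sec:intro}. Surplus
components which are not peaks of polynomial height gain at most $(1+o(1))\log n$
each, however they are arranged (Lemmas \ref{lem:limit} and \ref{lem:bound}).
Cutting a true component attains this gain. On the other hand, a peak of width
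$n^{-1-\beta}$ can cover $j$ observations when $\beta<1/(j-1)$, and it then gains about
$j\beta\log n$. Since $j/(j-1)>1$ for every $j$, a peak is better than a cut as soon
as some $\beta>0$ is allowed.

We have not decided what happens when $M>M_0$ and $c_n=n^{-1+o(1)}$. Terms of smaller
order than $\log n$ matter there. We have also not optimized $\kappa$. The condition
$c_n\ge e^{-\kappa n}$ is used only once, to prevent a component which is needed for
$f_0$ from becoming a peak. Finally, the results concern global maximization of the
likelihood. They do not apply to a local maximum found by an iterative algorithm.

\appendix
\section{Appendix: Proofs of the main results}
\label{sec:proof}

We first control the numbers of observations in intervals, then bound the
likelihood of a step function, and then prove the two theorems.

The letter $C$ denotes positive constants which depend only on $f_0$ and $M$. In
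the almost sure arguments we fix a sequence of observations and let $n$ run through
an arbitrary subsequence, which we thin whenever convenient. In these arguments the
constants in $O(\cdot)$ may depend on the observations and on the subsequence. This is
enough, because a sequence is bounded (or has a property eventually) if every subsequence
has a further subsequence which is bounded (or has the property).

\subsection{Notation}

Put $r=2M+J$, $u=\max f_0$ and $L=z_J-z_1$. The intervals $[z_j,z_{j+1})$ are called
\emph{pieces}, and $L_0$ is the least length of a piece. A piece is \emph{positive}
if $f_0>0$ on it. Almost surely all observations lie in positive pieces. For an interval
$I$, let $|I|$ be its length, $R_n(I)$ the number of observations in it, and
$\mu_n(I)=nP_0(I)$. For $R\ge0$ and $\mu>0$ put, with $0\log0=0$,
\begin{equation}
\label{eq:psi}
 \psi(R,\mu)=R\log\frac R\mu-R+\mu
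 =\sup_{\rho\ge0}\{R\log\rho-(\rho-1)\mu\}\le\frac{(R-\mu)^2}{\mu},
\end{equation}
and write $\psi_n(I)=\psi(R_n(I),\mu_n(I))$.

Let $\cC_m$ be the set of sums $g=\sum_{j=1}^mh_j1_{I_j}$ with \emph{heights}
$h_j\ge0$ and nonempty bounded intervals $I_j$, closed on the left and open on the right.
Such a sum is always taken together with its list of components, and always $m\le M$.
For a set $D$ of observations put
$$
 \Lambda^D(g)=\sum_{i\le n,\ x_i\notin D}\log\frac{g(x_i)}{f_0(x_i)}-n\int(g-f_0),
 \qquad H(g)=\int(\sqrt g-\sqrt{f_0})^2 ,
$$
and let $\Lambda=\Lambda^\emptyset$. Call $g$ \emph{admissible} if it has at most $M$
components, each of length at least $2c_n$. Write $\hat f=f(\cdot;\hat\theta_n)$.
The inequality $\log t\le t-1$ gives $\Lambda(g/\int g)\ge\Lambda(g)$. Hence
\begin{equation}
\label{eq:opt}
 \Lambda(\hat f)\ge\Lambda(g)-1\quad\text{for every admissible }g .
\end{equation}
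In particular $\Lambda(\hat f)\ge-1$ for large $n$. Let $\hat I_m$ be the interval of the
$m$th fitted component. Halving its height changes $\Lambda$ by at least
$n\hat\alpha_m/2-R_n(\hat I_m)\log2$. Therefore
\begin{equation}
\label{eq:weight}
 n\hat\alpha_m\le2R_n(\hat I_m)+2 .
\end{equation}

The \emph{cut points} of $g$ are the points of $Z$ and the endpoints of the components.
There are at most $r$ of them. The half-open intervals between consecutive cut points
are the \emph{cells}. We have $\Lambda^D(g)=\sum_I\Lambda_I$, summed over the cells.
If $f_0=0$ on $I$, then $\Lambda_I=-n\int_Ig$. Otherwise
$$
 \Lambda_I=R\log\rho-(\rho-1)\mu ,
$$
where $\rho$ is the value of $g/f_0$ on $I$, $\mu=\mu_n(I)$, and $R$ is the number of
observations in $I\setminus D$. We keep this meaning of $R,\rho,\mu$ whenever a cell is
discussed. Since
$\Lambda_I=2\{R\log\sqrt\rho-(\sqrt\rho-1)\mu\}-\mu(\sqrt\rho-1)^2$,
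(\ref{eq:psi}) gives
\begin{equation}
\label{eq:cell}
 \Lambda_I\le\frac{2(R-\mu)^2}{\mu}-n\int_I(\sqrt g-\sqrt{f_0})^2 .
\end{equation}

\subsection{Numbers of observations in intervals}

\begin{lem}
\label{lem:maximal}
Let $I_1,\ldots,I_q$ be disjoint intervals of positive probability. For
$0<\lambda<1$, $x>0$ and every positive integer $N$,
$$
 \prob\Bigl(\max_{N\le n\le N/\lambda}\sum_{j=1}^q\psi_n(I_j)\ge x\Bigr)
 \le(1-\lambda)^{-q}e^{-\lambda^2x}.
$$
\end{lem}

\Proof
Add the complement of the intervals, if it has positive probability, to obtain a partition.
Let $Y_n$ be the Kullback--Leibler divergence of the empirical frequencies of this
partition from the true ones. Then $\sum_j\psi_n(I_j)\le nY_n$. The frequencies form a
reversed martingale, so by convexity $\exp(\lambda NY_n)$, $n\ge N$, is a reversed
submartingale. On the event in question it reaches $e^{\lambda^2x}$. Apply Doob's
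inequality and Theorem \ref{thm:quoted}(a).
\qed

\begin{lem}
\label{lem:counts}
The following statements hold almost surely.
\begin{itemize}
\item[\rm(a)] For large $n$ and all intervals $I$,
 $|R_n(I)-\mu_n(I)|\le C(\sqrt{\mu_n(I)\log n}+\log n)$.
\item[\rm(b)] For each $\epsilon>0$, $\sup\{R_n(I)\mid |I|\le n^{-1-\epsilon}\}=O(1)$.
 For large $n$, no interval of length $n^{-4}$ contains two observations.
\item[\rm(c)] Fix $\epsilon>0$. Let $I'\subset I$ be intervals in a positive piece,
 depending on $n$, with $|I|\ge n^{\epsilon-1}$ and $|I\setminus I'|\le n^{-\epsilon}|I|$.
 If $R=R_n(I)+O(1)$, then $\psi(R,\mu_n(I))=\psi_n(I')+o(1)$.
\end{itemize}
\end{lem}

\Proof
For (a), apply Bernstein's inequality and the Borel--Cantelli lemma to the $O(n^2)$
intervals whose endpoints are quantiles of $P_0$ of orders $i/n$. Up to a null set of
$P_0$, any interval lies between two of these (possibly empty) whose probabilities differ
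by at most $2/n$.

The probability that some interval of length $w$ contains $j+1$ observations is at most
$n(nuw)^j$. This is summable for $w=n^{-1-\epsilon}$, $j>2/\epsilon$, and for $w=n^{-4}$,
$j=1$. This proves (b).

For (c), apply (a) to $I$, to $I'$ and to the two parts of $I\setminus I'$. The numbers
$(R-\mu_n(I))/\sqrt{\mu_n(I)}$ and $(R_n(I')-\mu_n(I'))/\sqrt{\mu_n(I')}$ are
$O(\sqrt{\log n})$, and they differ by $O(n^{-\epsilon/2}\log n)$. Now use
$\psi(R,\mu)=(R-\mu)^2/(2\mu)+O(|R-\mu|^3/\mu^2)$ as $R/\mu\to1$.
\qed

\medskip
Part (b) of the next lemma is a form of the law of Erd\H{o}s and R\'enyi (1970).

\begin{lem}
\label{lem:dense}
Let $V$ be a fixed interval of positive length in a positive piece.
\begin{itemize}
\item[\rm(a)] Let $j\ge2$ and $0<\beta<1/(j-1)$. Almost surely, for large $n$, $V$
 contains an interval $I$ with $|I|=n^{-1-\beta}$ and $R_n(I)\ge j$.
\item[\rm(b)] Let $\rho>1$ and $0<\epsilon<1$. Almost surely, for large $n$, $V$
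 contains an interval $I$ with
 $R_n(I)\log\rho-(\rho-1)\mu_n(I)\ge(1-\epsilon)\log n$.
\end{itemize}
\end{lem}

\Proof
In (a), $V$ contains of the order of $n^{1+\beta}$ disjoint intervals of the given length,
and each has $R_n(I)\ge j$ with probability of the order of $n^{-j\beta}$. In (b), take
$n^{1-o(1)}$ disjoint intervals with $\mu_n(I)=(1-\epsilon)\log n/\psi(\rho,1)$. It suffices
that one of them has $R_n(I)\ge\rho\mu_n(I)$. By Stirling's formula each does so with
probability at least $n^{-1+\epsilon-o(1)}$. In both cases Theorem \ref{thm:quoted}(b) bounds
the probability that all the intervals fail by $\exp(-n^{\eta})$, for some $\eta>0$ and large
$n$. This is summable.
\qed

\begin{lem}
\label{lem:xi}
Fix $0<\epsilon_0\le1$. Let $\xi_n\ge0$ be the supremum of
$|R_n(I)-\mu_n(I)|-\epsilon_0n|I|$ over the bounded intervals $I$ with an endpoint in $Z$.
Then $\xi_n=O_P(1)$, and $\xi_n=O(\log\log n)$ almost surely.
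\end{lem}

\Proof
Put $t=\epsilon_0/(2u+1)$. Taking $\rho=e^{\pm t}$ in (\ref{eq:psi}) gives
$|R-\mu|\le t\mu+\psi(R,\mu)/t$. Apply Lemma \ref{lem:maximal} with $\lambda=1/2$ to each
interval of positive probability and length $j/N$, $j\ge1$, with an endpoint in $Z$. Outside
an event of probability $O(e^{-x/4})$, all these intervals satisfy $\psi_n(I)\le t^2j+x$ for
$N\le n\le2N$. Hence they satisfy $|R_n(I)-\mu_n(I)|\le\epsilon_0j+x/t$. By monotonicity
between consecutive lengths, $\max_{N\le n\le2N}\xi_n\le x/t+2u+1$. This proves the first
assertion. For the second, take $N=2^i$ and $x=8\log i$, and use the Borel--Cantelli lemma.
\qed

\subsection{Bounds for the likelihood of a step function}

Given $g$ and a scale $s>0$, call a cell \emph{short} if its length is at most $s$, and
\emph{long} otherwise. An \emph{$s$-cluster} is a maximal set of consecutive cut points
joined by short cells. It may be a single point, and we say that it contains the short cells
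which join its points. Its diameter is at most $rs$. It is \emph{anchored} if it meets $Z$,
and \emph{free} otherwise. For small $s$ an anchored cluster contains exactly one point of
$Z$, and we identify it with that point. A component is a \emph{loop} if both its endpoints
lie in one cluster. Every other component is an edge between two clusters.

\begin{lem}
\label{lem:limit}
Let $g_n\in\cC_m$, $s_n\to0$ and $\epsilon_n\equiv(H(g_n)/s_n)^{1/2}\to0$. Along a
subsequence, the ordered graph of $s_n$-clusters does not depend on $n$, and the heights of
its edges converge. The net flow at each cluster $v$ is $d(v)+O(\epsilon_n)$. The edges with
positive limits form a network $\cN$.

Let $\cN$ have $e$ edges and $p$ free vertices. Let $p'$ be the number of free clusters which
contain a cell and are not vertices of $\cN$. Then
\begin{equation}
\label{eq:count}
 p\le e-M_0,\qquad p'\le m-e .
\end{equation}
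In particular $m\ge M_0$, and at most $m-M_0$ free clusters contain a cell.
\end{lem}

\Proof
On a long cell $|\sqrt{g_n}-\sqrt{f_0}|\le\epsilon_n$, so $g_n=f_0+O(\epsilon_n)$. Each edge
covers a long cell, so its height is bounded. This gives the subsequence. The net flow at a
cluster is the difference of the values of $g_n$ on its two sides, which is
$d(v)+O(\epsilon_n)$. Hence the limit is a network, and Lemma \ref{lem:network} gives the
first inequality. Each of the $p'$ clusters contains at least two endpoints, and these belong
to the $m-e$ components outside $\cN$. This gives the second.
\qed

\medskip
If $g_n\in\cC_{M_0-1}$ and $H(g_n)\to0$, the lemma with $s_n=\sqrt{H(g_n)}+1/n$ gives a
contradiction. Therefore
\begin{equation}
\label{eq:H0}
 H_0\equiv\inf\{H(g)\mid g\in\cC_{M_0-1}\}>0 .
\end{equation}

The next lemma is the main step. Its proof replaces each cell by an interval from a grid
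adapted to its length. This idea comes from multiscale testing; see Rivera and Walther (2013)
for a single interval, and Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023) for related
bounds with several change points. Here we need the exact leading constant, and for that we
count the clusters at every scale.

Call a cell \emph{active} if it lies in a positive piece and $(\rho-1)^2(\mu+\log n)>1$.
For an integer $K\ge2$ put $s_l=n^{-l/K}$. Let $\nu_l$ be the number of free $s_l$-clusters
which contain an active cell.

\begin{lem}
\label{lem:bound}
Almost surely the following holds for all sequences $g=g_n\in\cC_m$ and $D=D_n$ such that
$\sup g\le n^{o(1)}$ and $|D|=O(1)$.
\begin{itemize}
\item[\rm(a)] $\Lambda^D(g)\le O(\log^2n)-nH(g)$.
\item[\rm(b)] For each fixed $K\ge2$ and large $n$,
$$
 \Lambda^D(g)\le\frac{\log n}{K}\Bigl(\sum_{l=1}^{K-1}\nu_l+30r\Bigr).
$$
\end{itemize}
\end{lem}

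\Proof
(a) We show that $\Lambda_I\le O(\log^2n)-n\int_I(\sqrt g-\sqrt{f_0})^2$ for each cell. This
is clear if $f_0=0$ on $I$. If $\mu\ge1$, it follows from (\ref{eq:cell}) and Lemma
\ref{lem:counts}(a). If $0<\mu<1$, then $R=O(\log n)$ and $\rho\le n$, while
$-(\rho-1)\mu\le2-\mu(\sqrt\rho-1)^2$.

(b) Put $\lambda=1-1/K$. Divide the positive integers into consecutive ranges
$N\le n\le N/\lambda$, so that the values of $N$ grow geometrically. In such a range put
$\sigma_l=N^{-l/K}$. Then $s_l\le\sigma_l\le4s_l$ for $l\le K+2$.

Consider an active cell $I$ with $|I|>s_{K+1}$. Its \emph{level} is the largest
$l\in\{1,\ldots,K\}$ with $|I|\le s_l$, or $0$ if there is none. If the level is $l$, let
$I^\circ$ be the largest half-open subinterval of $I$ with endpoints in $\sigma_{l+2}\ZZ$.
As $|I|>s_{l+1}$, we have
\begin{equation}
\label{eq:sliver}
 |I\setminus I^\circ|\le8n^{-1/K}|I| .
\end{equation}

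\emph{Step 1: counting.} Fix $N$ and the value $\nu\le rK$ of $\sum_{l=1}^K\nu_l$. We claim
that the number of different collections $\{I^\circ\}$, as $g$ and $n$ vary, is
$O(N^{(\nu+4r)/K})$, with a constant depending only on $f_0,M,K$.

For $l=1,\ldots,K$ in turn, list the $s_l$-clusters which contain an active cell. For each of
them record the interval of the grid $\sigma_l\ZZ$ in which its leftmost point lies. For an
anchored cluster there are $O(1)$ choices. For a free cluster there are $O(N^{1/K})$ choices.
Indeed, if $l=1$ it lies in $[z_1,z_J]$. If $l>1$ it lies in one of the listed
$s_{l-1}$-clusters, whose points are already known to within $O(\sigma_{l-1})$. So there are
$O(N^{\nu/K})$ records. An active cell of level $l$ lies in a listed $s_l$-cluster, or in
$[z_1,z_J]$ if $l=0$. Given the record and the level, each endpoint of $I^\circ$ thus has
$O(N^{2/K})$ possible positions. There are at most $2r$ such endpoints, and the claim follows.

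Apply Lemma \ref{lem:maximal} to each collection, with
$x=\lambda^{-2}(\nu+4r+1)K^{-1}\log N$. The total probability, over all $\nu$, is
$O(N^{-1/K})$. This is summable over the ranges. We have $\lambda^{-2}\le1+6/K\le4$ and
$\nu_K\le r$. Hence almost surely, for large $n$ and all $g$,
\begin{equation}
\label{eq:joint}
 \sum_I\psi_n(I^\circ)\le\frac{\log n}{K}\Bigl(\sum_{l=1}^{K-1}\nu_l+23r+4\Bigr).
\end{equation}

\emph{Step 2: approximation.} It remains to show that
$\Lambda_I\le\psi_n(I^\circ)+o(\log n)$ if $I^\circ$ is defined, and that
$\Lambda_I\le o(\log n)$ otherwise. If $f_0=0$ on $I$, then $\Lambda_I\le0$. For any other
inactive cell, $\Lambda_I\le(R-\mu)(\rho-1)=O(\sqrt{\log n})$ by Lemma \ref{lem:counts}(a).
For an active cell we may assume that $\log\mu/\log n\to\beta\in[-\infty,1]$.

Let $\beta<0$; this includes the case $|I|\le s_{K+1}$. Then $R=O(1)$ by Lemma
\ref{lem:counts}(b). Since $\rho\le n^{o(1)}$, we get $\Lambda_I\le o(\log n)$.

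Let $\beta>0$. Then $\Lambda_I\le\psi(R,\mu)=\psi_n(I^\circ)+o(1)$ by (\ref{eq:sliver}) and
Lemma \ref{lem:counts}(c).

Let $\beta=0$. Then (\ref{eq:sliver}) and Lemma \ref{lem:counts}(b) give
$R=R_n(I^\circ)+O(1)$ and $0\le\mu-\mu_n(I^\circ)\to0$. Put $\rho'=\max\{\rho,1/(1+\mu)\}$,
so that $|\log\rho'|=o(\log n)$. Then
\begin{align*}
 \Lambda_I&\le R\log\rho'-(\rho'-1)\mu+1\\
 &\le R_n(I^\circ)\log\rho'-(\rho'-1)\mu_n(I^\circ)+o(\log n)
 \le\psi_n(I^\circ)+o(\log n).
\end{align*}
Together with (\ref{eq:joint}), this proves (b).
\qed

\medskip
Let $\cN$ be a tight network. We say that $g$ \emph{has type $\cN$} at scale $s$ if it has no
loops and its ordered graph of $s$-clusters is that of $\cN$. The \emph{height error} is then
the largest difference between the height of a component and that of the corresponding edge.
By Lemma \ref{lem:network}(b),
\begin{equation}
\label{eq:height}
 \text{height error}\le C\max\{|g(x)-f_0(x)|\mid x\text{ lies in a long cell}\}.
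\end{equation}
Let $g^\circ$ be the function with the intervals of $g$ and the heights of $\cN$. Its values
belong to a finite set which depends only on $f_0$ and $M$. Moreover
\begin{equation}
\label{eq:wrong}
 g^\circ=f_0\text{ on every long cell},\qquad g^\circ\ne f_0\text{ on every short cell}.
\end{equation}
The first statement is the flow condition. For the second, consider a short cell in the
cluster $v$. On at least one side of the cell, the cluster has no point of $Z$. Let $F$ be the
nonempty set of edges which have an endpoint in the cluster on that side. On the cell,
$g^\circ-f_0$ is, up to sign, the net flow of $F$ at $v$. If $F$ is a proper subset of the edges
meeting $v$, this is nonzero by Lemma \ref{lem:network}(a). Otherwise $v$ is anchored, and the
net flow is $d(v)\ne0$.

The next lemma gives the rate $1/n$ for the endpoints. For a discontinuity of a density this
rate goes back to Chernoff and Rubin (1956). Statement (\ref{eq:wrong}) allows us to obtain it
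also when several endpoints meet.

\begin{lem}
\label{lem:anchored}
There is an $\epsilon_0\in(0,1]$, depending only on $f_0$ and $M$, such that the following
holds with $\xi_n$ as in Lemma \ref{lem:xi}. Let $g$ have the type of a tight network, with
height error at most $\epsilon_0$. Let $W$ be the total length of the cells contained in
anchored clusters. Then the sum of $\Lambda_I$ over these cells is at most
$$
 C(|D|+\xi_n)-nW/C .
$$
Every cell with $|I|\ge L_0/2$ satisfies
$\Lambda_I\le C(|D|+\zeta_n)-n\int_I(\sqrt g-\sqrt{f_0})^2$.
\end{lem}

\Proof
If the height error is small enough, there is a constant $C_1\ge1$ such that every short cell
satisfies
$$
 \Lambda_I\le C_1|R-\mu|-n|I|/C_1 ,
$$
where $R=\mu=0$ if $f_0=0$ on $I$. To see this, use (\ref{eq:wrong}). If $f_0=0$ on $I$, then
$g$ is bounded away from $0$ there. If $g^\circ=0$ on $I$, then $g=0$ there, and either
$\Lambda_I=-\infty$, or $R=0$ and $\Lambda_I=2|R-\mu|-\mu$. In the remaining case $\rho$ is
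bounded away from $0$, $1$ and $\infty$, and
$\Lambda_I=(R-\mu)\log\rho-\mu(\rho-1-\log\rho)$.

A cell in an anchored cluster is the difference of two intervals of length at most $W$ with an
endpoint in $Z$. Hence $|R-\mu|\le|D|+2\xi_n+2\epsilon_0nW$. Choose
$\epsilon_0\le1/(4rC_1^2)$ and sum over the cells. The last assertion follows from
(\ref{eq:cell}), because $|R-\mu|\le|D|+2\sqrt{n\zeta_n}$ and $|D|\le n$.
\qed

\medskip
From now on $\xi_n$ is defined with this $\epsilon_0$.

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:normal}}

Take $\kappa=H_0/(2M)$, with $H_0$ from (\ref{eq:H0}).

\medskip
\emph{Step 1: separating the peaks.} Let $h_j$ be the height of the $j$th fitted component.
We may assume that each $\log h_j/\log n$ converges in $[-\infty,\infty]$. Call the component
a \emph{peak} if the limit is positive. Write $\hat f=g+\bar g$, where $\bar g$ is the sum of the
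peaks and $g\in\cC_m$ is the sum of the other $m$ components. Then $\sup g\le n^{o(1)}$.

For some $\epsilon>0$, all peaks have $h_j\ge n^{2\epsilon}$. By (\ref{eq:weight}) and Lemma
\ref{lem:counts}(a),
\begin{equation}
\label{eq:hbound}
 nh_j|\hat I_j|\le C(n|\hat I_j|+\log n).
\end{equation}
So a peak has $|\hat I_j|\le n^{-1-\epsilon}$ for large $n$. By Lemma \ref{lem:counts}(b) and
(\ref{eq:weight}), it covers $O(1)$ observations and has weight $O(1/n)$.

Let $D$ be the set of observations covered by peaks, and put
$S=\sum_{x_i\in D}\log\bar g(x_i)$. On $D$ both $g$ and $f_0$ are smaller than $\bar g$ for
large $n$. Therefore
\begin{equation}
\label{eq:split}
 \Lambda(\hat f)=\Lambda^D(g)+S+O(1),\qquad\Lambda(f_0+\bar g)=S+O(1).
\end{equation}

\emph{Step 2: $m\ge M_0$.} We have $\bar g\le1/c_n$ everywhere. We also have $\bar g\le n^4$
outside the components shorter than $n^{-4}$, and these cover at most $M$ observations. Hence
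$S\le M\kappa n+O(\log n)$. Since $\Lambda(\hat f)\ge-1$, (\ref{eq:split}) and Lemma
\ref{lem:bound}(a) give $H(g)\le H_0/2+o(1)$. Thus $m\ge M_0$.

It follows that $f_0+\bar g$ is admissible. Now (\ref{eq:opt}), (\ref{eq:split}) and Lemma
\ref{lem:bound}(a) give
\begin{equation}
\label{eq:low}
 \Lambda^D(g)\ge-O(1),\qquad H(g)=O(n^{-1}\log^2n).
\end{equation}

\emph{Step 3: $m=M_0$.} This is clear if $M=M_0$, so let $M>M_0$. By (\ref{eq:low}), Lemma
\ref{lem:limit} applies at each scale $s_l$ with $1\le l<K$, and it gives $\nu_l\le m-M_0$.
Hence, by Lemma \ref{lem:bound}(b), for each $K$ and large $n$,
\begin{equation}
\label{eq:upper}
 \Lambda^D(g)\le(m-M_0+30r/K)\log n .
\end{equation}
Choose an integer $j\ge2$ and a number $\beta$ such that
$$
 \frac1j<\beta<\min\Bigl\{\frac1{j-1},\ \gamma-1\Bigr\}.
$$
Lemma \ref{lem:dense}(a) holds for all $V$ with rational endpoints simultaneously, and
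$|D|=O(1)$. So for large $n$ there are $m-M_0$ disjoint intervals of length
$n^{-1-\beta}\ge2c_n$, each containing at least $j$ observations and no point of $D$. Add to
$f_0+\bar g$ a component of height $n^\beta$ on each of them. The result has $M$ components and
is admissible. Each new component raises $\Lambda$ by at least $j\log(n^\beta/u)-1$. By
(\ref{eq:opt}) and (\ref{eq:split}),
$$
 \Lambda^D(g)\ge(m-M_0)j\beta\log n-O(1).
$$
Since $j\beta>1$, this contradicts (\ref{eq:upper}) for large $K$, unless $m=M_0$.

\medskip
\emph{Step 4: rates.} Apply Lemma \ref{lem:limit} to $g$ at scale $n^{-1/2}$. Since $m=M_0$,
(\ref{eq:count}) forces $e=M_0$ and $p=0$. Thus $g$ has the type of a minimal representation
$\theta^*$, and its height error tends to $0$. All clusters are anchored, and all long cells
have length at least $L_0/2$. Lemma \ref{lem:anchored} and (\ref{eq:low}) give
$$
 nW+n\sum_{I\text{ long}}\int_I(\sqrt g-\sqrt{f_0})^2=O(1+\xi_n+\zeta_n).
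$$
Every endpoint of $g$ is within $W$ of the corresponding endpoint of $\theta^*$. By
(\ref{eq:height}), the square of the height error is $O((1+\xi_n+\zeta_n)/n)$. The peaks have
weights and scales $O(1/n)$, so they carry the labels $M_0+1,\ldots,M$. Hence
$n\Delta_n=O(1+\xi_n+\zeta_n)$.

The subsequence was arbitrary. So the assertions on the last $M-M_0$ components hold, and the
random variable $\sup_nn\Delta_n/(1+\xi_n+\zeta_n)$ is almost surely finite. Lemma \ref{lem:xi}
and the bounds on $\zeta_n$ finish the proof of Theorem \ref{thm:main}.
\qed

\medskip
We turn to Corollary \ref{cor:normal}. Let $\hat f_m$ be the fitted component densities, and
let $\bar g=\sum_{m>M_0}\hat\alpha_m\hat f_m$. Put
$$
 \Phi_n(y)=\Lambda\Bigl(\sum_{m\le M_0}(\alpha_m^*+n^{-1/2}y_m)\hat f_m+\bar g\Bigr).
$$
The vector $\hat y=\sqrt n(\hat\alpha_m-\alpha_m^*)_{m\le M_0}$ is $O_P(1)$. As in
(\ref{eq:opt}), it maximizes $\Phi_n$ up to $o(1)$ among the $y$ which give nonnegative weights.

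By Theorem \ref{thm:main} and Lemma \ref{lem:xi}, only $O_P(1)$ observations lie in the support
of $\bar g$ or between a fitted endpoint and the corresponding true one. At every observation,
$\hat f_m/(\sum_{m'}\alpha_{m'}^*\hat f_{m'}+\bar g)\le1/\alpha_m^*$. Apart from those $O_P(1)$
observations, this ratio equals $f_m^*/f_0+O_P(1/n)$ uniformly. Taylor's formula therefore
gives, uniformly on compact sets,
$$
 \Phi_n(y)-\Phi_n(0)=y^\top X_n-\tfrac12y^\top\Sigma y+o_P(1),\qquad
 X_{n,m}=\frac1{\sqrt n}\sum_{i=1}^n\Bigl(\frac{f_m^*(x_i)}{f_0(x_i)}-1\Bigr).
$$
The $f_m^*$ are linearly independent by Lemma \ref{lem:network}(b), so $\Sigma$ is positive
definite. Hence $\hat y=\Sigma^{-1}X_n+o_P(1)$. The vector $X_n$ is asymptotically
$N(0,\Sigma-\mathbf 1\mathbf 1^\top)$, and $\Sigma\alpha^*=\mathbf 1$. The corollary follows.
\qed

\subsection{Proof of Theorem \ref{thm:converse}}

Put $k=M-M_0\ge1$. Throughout this subsection $g=\hat f$ and $D=\emptyset$.

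\begin{lem}
\label{lem:structure}
Let $0<\epsilon\le1/10$. Almost surely, for large $n$, $\hat f$ has at scale $n^{-1}\log^3n$
the type of a tight network with $M$ edges and $k$ free vertices. The height error is at most
$n^{-1/3}$, and every long cell is longer than $n^{-\epsilon}$.
\end{lem}

\Proof
Inequality (\ref{eq:hbound}) holds for all fitted components, and now
$n|\hat I_j|\ge n^{1-\gamma}$. So the heights are bounded and Lemma \ref{lem:bound} applies. In
particular $H(\hat f)=O(n^{-1}\log^2n)$.

Take a component $h1_{[y,y')}$ of a minimal representation, and a piece inside $[y,y')$. Let
$u'$ be the value of $f_0$ on this piece. Fix intervals $V_1<\cdots<V_k$ whose closures are
disjoint and lie in the interior of the piece. Lemma \ref{lem:dense}(b) with $\rho=1+h/u'$ gives
intervals $[y_j,y_j')\subset V_j$ such that
$$
 \Lambda\Bigl(f_0+h\sum_{j=1}^k1_{[y_j,y_j')}\Bigr)\ge(k-o(1))\log n .
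$$
This function is admissible, because it is obtained by replacing $[y,y')$ with the $k+1$
intervals $[y,y_1'),[y_1,y_2'),\ldots,[y_k,y')$. Hence $\Lambda(\hat f)\ge(k-o(1))\log n$.

For fixed $K$, Lemma \ref{lem:bound}(b) now gives $\sum_{l=1}^{K-1}(k-\nu_l)\le30r$. Each term
is nonnegative by Lemma \ref{lem:limit}. Call $l\in\{1,\ldots,K-2\}$ \emph{good} if $\nu_l=k$
and no cell has length in $(s_{l+1},s_l]$. At most $31r$ values are not good. Taking $K$ large
and passing to a subsequence, we obtain fixed good values $l>\max(\gamma,1/2)K$ and
$l'<\epsilon K$.

Apply Lemma \ref{lem:limit} at scale $s_l$, where $\epsilon_n=O(\log n/\sqrt{ns_l})$. There are
no loops, since $rs_l<2c_n$. As $k=\nu_l\le p+p'\le k$, both inequalities in (\ref{eq:count})
are equalities, and each of the $p'$ clusters contains an active cell. In particular $\cN$ is
tight.

Suppose that $p'>0$. The equality $p'=M-e$ means that the edges outside $\cN$ have all their
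endpoints in the $p'$ clusters, exactly two in each. So these edges form cycles. At the leftmost
cluster of a cycle both edges leave, and the net flow is $O(\epsilon_n)$. Hence both heights are
$O(\epsilon_n)$. Following the cycle, we see that all its heights are $O(\epsilon_n)$. Therefore
$\hat f=f_0+O(\epsilon_n)$ on the cells of these clusters. These cells have length at most
$s_{l+1}$, so those in positive pieces satisfy
$$
 (\rho-1)^2(\mu+\log n)=O(\epsilon_n^2ns_{l+1})=O(n^{-1/K}\log^2n)\to0 .
$$
None of them is active, which is a contradiction. Thus $p'=0$, $e=M$ and $p=k$, and $\hat f$ has
type $\cN$ at scale $s_l$.

By (\ref{eq:wrong}) and the bound on $H(\hat f)$, the short cells have length
$O(n^{-1}\log^2n)$. There are at least $\nu_{l'}=k$ free $s_{l'}$-clusters. Each is a union of
free $s_l$-clusters, of which there are exactly $k$. So each free $s_l$-cluster is itself an
$s_{l'}$-cluster, and every long cell is longer than $s_{l'}>n^{-\epsilon}$. Finally,
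(\ref{eq:height}) shows that the height error is $O(n^{(\epsilon-1)/2}\log n)=o(n^{-1/3})$.
\qed

\medskip
Every fitted component covers a long cell, and its height is bounded away from $0$. If we shrink
each cluster to one of its points (to its point of $Z$ if it is anchored) and use the heights of
the network, we obtain a point of $T_0$ at distance $o(1)$ from $\hat\theta_n$. Since $\epsilon$
is arbitrary, this proves Theorem \ref{thm:converse}(a).

For part (b) we work on the event where Lemma \ref{lem:counts}(a) and Lemma
\ref{lem:structure}, with $\epsilon=1/10$, hold at $n$. Its probability tends to $1$. Suppose
that a free cluster has a point at distance more than $\delta$ from $Z$. Follow outgoing edges
from it until an anchored cluster is reached. For large $n$ this path has an edge of length at
least $\delta/(2M)$. The first such edge has weight at least $\delta/C$, and its left endpoint is
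at distance at least $\delta/3$ from $Z$. Minimal representations have all their endpoints in
$Z$, so $\pi_n\ge\delta/C$.

Fix one of the finitely many tight networks $\cN$ with $M$ edges. Let $\mathcal E_{n,\delta}$ be
the part of the above event on which $\hat f$ has type $\cN$ and all points of all free clusters
are within $\delta$ of $Z$. It is enough to prove that
\begin{equation}
\label{eq:goal}
 \lim_{\delta\downarrow0}\limsup_{n\to\infty}\prob(\mathcal E_{n,\delta})=0 .
\end{equation}
For this we compare cuts near $Z$ with cuts elsewhere, to within $O(1)$ in the log likelihood.

Let $v_1<\cdots<v_k$ be the free vertices of $\cN$. The order places $v_j$ in a piece, on which
$f_0$ has a value $u_j$. This value is at least the total height of the edges entering $v_j$, so
it is positive. A \emph{pattern} for $v_j$ assigns to each edge $e$ meeting $v_j$ a point
$y_e\in n^{-1}\ZZ$ of this piece. Put $\phi=\sum_e\pm h_e1_{[y_e,\infty)}$, with the plus sign for
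the outgoing edges. Then $\phi\ge-u_j$, and $\phi=0$ outside $[\min y_e,\max y_e)$. The
\emph{score} of the pattern for a set of points $x$ is
$$
 \sum_x\log\bigl(1+\phi(x)/u_j\bigr)-n\int\phi .
$$

Let $\Pi$ be a Poisson process with intensity $nf_0$. By Theorem \ref{thm:quoted}(c), for any
fixed set $U$, we can couple $\Pi$ with the sample so that they agree on $U$ with probability at
least $1-P_0(U)$. Put $w=\lfloor\sqrt n\rfloor/n$. Let $t\in w\ZZ$ be such that $[t,t+3w]$ lies
in the piece of $v_j$. Define $G_j(t)$ and $G_j'(t)$ as the largest scores, for $\Pi$, of the
patterns for $v_j$ in $[t,t+2w]$ and in $[t,t+3w]$ respectively. Then
$0\le G_j(t)\le G_j'(t)<\infty$, and their laws do not depend on $t$. For a fixed $A\ge1$ and
large $n$, choose $q_j=q_j(n,A)$ such that
\begin{equation}
\label{eq:quantile}
 \prob(G_j'(t)>q_j)\le Aw\le\prob(G_j'(t)\ge q_j).
\end{equation}

\begin{lem}
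\label{lem:tail}
For large $n$ and $0\le x\le\log^2n$,
$$
 \prob(G_j(t)>q_j-x)\le CAw(1+x)e^x .
$$
\end{lem}

\Proof
On the event in question, let $\tau\le t+2w$ be the first point of $n^{-1}\ZZ$ such that some
pattern in $[t,\tau]$ has score greater than $q_j-x$. This is a stopping time. By a fixed rule,
choose such a pattern and an edge $e$ with $y_e=\tau$. Move $y_e$ to $\tau+i/n$. The score changes
by $R\log\rho-(\rho-1)\mu$. Here $\rho=1\mp h_e/u_j$ is nonnegative and different from $1$,
$\mu=u_ji$, and $R=\Pi([\tau,\tau+i/n))$ is Poisson with mean $\mu$, given the past.

Take the least $i\ge1$ with $\mu\psi(\rho,1)\ge x$. Then $i/n\le w$ and $\mu\psi(\rho,1)\le x+C$.
The change is at least $x$ if $R=\lceil\rho\mu\rceil$ when $\rho>1$, or if
$R=\lfloor\rho\mu\rfloor$ when $\rho<1$. By Stirling's formula this has conditional probability at
least $e^{-x}/(C(1+x))$. When it occurs, $G_j'(t)>q_j$. Now use (\ref{eq:quantile}).
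\qed

\medskip
\emph{Step 1: a lower bound for $\Lambda(\hat f)$.} Fix $\eta>0$. Choose disjoint closed intervals
$V_1<\cdots<V_k$ of positive length and of total probability at most $\eta$, with $V_j$ in the
interior of the piece of $v_j$. Given a pattern $\phi_j$ in each $V_j$, the function
$f_0+\sum_j\phi_j$ has one component for each edge of $\cN$, and their lengths are bounded away
from $0$. So it is admissible, and its value of $\Lambda$ is the sum of the scores for the sample.
Each $V_j$ contains at least $\eta'/w$ disjoint intervals $[t,t+3w]$, where $\eta'>0$ does not
depend on $n$ or $A$. By (\ref{eq:opt}), (\ref{eq:quantile}) and the coupling on $\bigcup_jV_j$,
\begin{equation}
\label{eq:lower}
 \prob\Bigl(\Lambda(\hat f)<\sum_jq_j-1\Bigr)\le\eta+ke^{-\eta'A}.
\end{equation}

\emph{Step 2: an upper bound on $\mathcal E_{n,\delta}$.} Let $\delta<L_0/8$ and
$U=\{x\mid\dist(x,Z)\le2\delta\}$. From now on we use a coupling on $U$, which fails with
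probability at most $C\delta$. For $t=(t_1,\ldots,t_k)\in(w\ZZ)^k$, let $\sigma(t)$ be the least
distance between two of the points $z_1,\ldots,z_J,t_1,\ldots,t_k$. Call $t$ \emph{eligible} if
each $t_j$ lies in the piece of $v_j$ and within $3\delta/2$ of $Z$, and if
$\sigma(t)\ge n^{-1/10}/2$.

Call the intervals $[iw,(i+1)w)$, $i\in\ZZ$, \emph{blocks}. For an eligible $t$, delete the blocks
within distance $w$ of $Z$ and the blocks in the intervals $[t_j,t_j+2w)$. Among the maximal
intervals formed by the remaining blocks, consider those which lie in $U$ and in a positive piece.
There are at most $r$ of them, and each has length at least $\sigma(t)/2$. Let $\Psi(t)$ be the sum
of $\psi(\Pi(I),\mu_n(I))$ over these intervals $I$. The terms of this sum and the variables
$G_1(t_1),\ldots,G_k(t_k)$ are independent.

We claim that for large $n$, if $\mathcal E_{n,\delta}$ occurs and the coupling succeeds, then some
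eligible $t$ satisfies
\begin{equation}
\label{eq:decomp}
 \Lambda(\hat f)\le\sum_jG_j(t_j)+\Psi(t)+C(1+\xi_n+\zeta_n).
\end{equation}
Let $t_j$ be the largest multiple of $w$ which does not exceed the leftmost point of the cluster
$v_j$. This $t$ is eligible. There are three kinds of cells.
\begin{itemize}
\item The cells in anchored clusters and the cells of length at least $L_0/2$ are bounded by Lemma
 \ref{lem:anchored}.
\item Every other long cell $I$ lies in $U$. If $f_0=0$ on it, then $\Lambda_I\le0$. Otherwise it
 contains one of the intervals $I'$ in $\Psi(t)$, with $|I\setminus I'|\le6w$. Then
 $\Lambda_I\le\psi_n(I')+o(1)$ as in Lemma \ref{lem:counts}(c), whose proof used only Lemma
 \ref{lem:counts}(a).
\item The cluster $v_j$ has diameter at most $rn^{-1}\log^3n$, and its cells contain at most
 $C\log^3n$ observations. Replacing the fitted heights by those of $\cN$ changes the sum of
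 $\Lambda_I$ over these cells by $o(1)$. Next round the left endpoints of components in the cluster
 down to $n^{-1}\ZZ$, and the right endpoints up. This increases the function pointwise, and it
 increases its integral by at most $C/n$. We obtain a pattern in $[t_j,t_j+2w]$. So these cells
 contribute at most $G_j(t_j)+C$.
\end{itemize}
This proves (\ref{eq:decomp}).

\medskip
\emph{Step 3: truncation.} Consider the intervals $[i\ell,(i+1)\ell)\subset[z_1,z_J]$, $i\in\ZZ$,
where $\ell$ is $w$ times a power of two and $w\le\ell\le L$. By Bernstein's inequality, for large
$n$ each of them satisfies
$$
 |\Pi(I)-\mu_n(I)|\le C\sqrt{n\ell\{A+2\log(L/\ell)\}}
$$
except with probability $2e^{-A}(\ell/L)^2$. These probabilities add up to at most $4e^{-A}$. An
interval made of blocks is a disjoint union of such intervals, with at most two of each length.
Summing the bounds and using (\ref{eq:psi}), we find that with probability at least $1-4e^{-A}$,
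\begin{equation}
\label{eq:B}
 \Psi(t)\le B(t)\equiv C\{A+\log(2L/\sigma(t))\}\quad\text{for all eligible }t,
\end{equation}
where we take $C\ge2$. By (\ref{eq:quantile}), with probability at least $1-CA\delta$ we also have
$G_j(t_j)\le q_j$ for all $j$ and all eligible $t$.

\medskip
\emph{Step 4: summation.} Let $\mathcal F(t)$ be the event that
$$
 G_j(t_j)\le q_j\ \ \forall j,\qquad\sum_j\{q_j-G_j(t_j)\}\le\Psi(t)+A,\qquad\Psi(t)\le B(t).
$$
Steps 1--3 show that, for large $n$,
\begin{align}
\label{eq:total}
 \prob(\mathcal E_{n,\delta})\le{}&\eta+ke^{-\eta'A}+4e^{-A}
 +\prob\bigl(C(1+\xi_n+\zeta_n)>A\bigr)\\
 &+CA\delta+\sum_{t\text{ eligible}}\prob(\mathcal F(t)).\nonumber
\end{align}
Fix an eligible $t$, and write $\Psi=\Psi(t)$ and $B=B(t)=O(\log n)$. Let $C_A$ denote constants
which may also depend on $A$. On $\mathcal F(t)$, the positive integers
$i_j=\lfloor q_j-G_j(t_j)\rfloor+1$ satisfy $G_j(t_j)>q_j-i_j$ and $\sum_ji_j\le\Psi+A+k$. Given
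$\Psi\le B$, there are at most $CB^k$ such vectors of integers. By independence and Lemma
\ref{lem:tail},
$$
 \prob(\mathcal F(t))\le C_Aw^kB^{2k}E[e^\Psi;\Psi\le B].
$$
Each term $Y$ of $\Psi$ satisfies $\prob(Y>y)\le2e^{-y}$, by Chernoff's bound for the Poisson law.
Hence $Ee^{\lambda Y}\le2/(1-\lambda)$ for $0<\lambda<1$, and
$$
 E[e^\Psi;\Psi\le B]\le e\,E\,e^{(1-1/B)\Psi}\le e(2B)^r .
$$
Thus $\prob(\mathcal F(t))\le C_Aw^kB(t)^{2k+r}$. Every eligible $t$ has $w\le\sigma(t)\le2\delta$.
For $s\le2\delta$, at most $Csw^{-k}$ of them have $s/2<\sigma(t)\le s$. So the last sum in
(\ref{eq:total}) is at most
$$
 C_A\sum_{i\ge0}2^{-i}\delta\,\{A+\log(2^{i+1}L/\delta)\}^{2k+r},
$$
which tends to $0$ with $\delta$. In (\ref{eq:total}) let first $n\to\infty$, then
$\delta\downarrow0$, then $A\to\infty$, and finally $\eta\downarrow0$. Since $\xi_n$ and $\zeta_n$
are $O_P(1)$, we obtain (\ref{eq:goal}), and Theorem \ref{thm:converse} is proved.
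\qed

\end{document}
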